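# On Ramification Points of Parametric Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula that transforms a parametric matrix to normal form usually fails at some values of the parameter. Some failures are intrinsic, because every formula fails there. The others, the ramification points, depend on the formula. We ask how few of them there can be.

Over any field that is not algebraic over a finite field, we show that the worst case for transforming an $n\times n$ matrix of degree $e$ in one parameter to Frobenius form is exactly $(n-1)(ne-2)/2$ ramification points. For the Smith form of a nonsingular bivariate matrix of degrees $d$ and $e$, the worst case is between $(n-1)^2de$ and $n^2de$. The lower bounds allow formulas of any degree, with coefficients in any extension field, and they hold for a positive proportion of integer matrices.

Over finite fields the behavior is different. If the spectral curve is smooth and absolutely irreducible, and algebraic coefficients are allowed, one ramification point suffices for the Frobenius form, and also for the Smith form when $n\ge3$.

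## 1 Introduction

A symbolic answer to a problem with a parameter generally comes with a list of excluded values. A reader will be tempted to think that something happens at each of them. Often nothing does: a pivot has vanished, and another choice of pivots would have produced another list.

Corless, Giesbrecht, Rafiee Sevyeri and Saunders (2025) draw this distinction in their work on parametric linear systems. They separate *intrinsic singularities*, which every solution must mention, from the *ramifications* of a particular solution. For a nonsingular $n\times n$ matrix of degree $d$ in $x$ and $e$ in $y$, their method computes a triangular Smith form over $\mathsf F(y)[x]$. The result has a denominator of degree at most $n^2de$, and the computation is repeated for each irreducible factor of that denominator. They also suggest developing a parametric Frobenius form that includes the similarity transform.

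Any single ramification point can be avoided by changing the formula. In this paper we ask how many must remain when the formula is chosen as well as possible. We count distinct points and place no limit on degrees, so a formula is free to concentrate a large denominator at very few places.

Over finite fields this freedom is decisive. For a matrix with a smooth, absolutely irreducible spectral curve, all the ramification of the Frobenius transform can be gathered at one algebraic point. Over the integers it need not help at all. There are integer matrices of degree $e$ that are similar to a companion matrix at *every* complex parameter value, yet every rational formula for the similarity fails at $(n-1)(ne-2)/2$ or more values. No matrix of that size and degree is worse. For Smith forms, the same construction shows that the bound $n^2de$ is asymptotically optimal in $n$, including its constant, even if only ramification points are counted.

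We review earlier work in Section 2 and give definitions in Section 3. Upper bounds are in Section 4, and the lower bounds, which are the main contribution, are in Section 5. Section 6 treats finite fields and Section 7 gives examples.

## 2 Previous Work on Parametric Transforms

The denominator bound used by Corless et al. (2025) comes from Giesbrecht and Kim (2013), together with the preconditioning of Kaltofen et al. (1987). Corless et al. report experiments suggesting that their worst case bounds are sharp, and leave this unproved.

Whether exceptional values can be avoided altogether is an old question in systems theory. Frost and Storey (1978) proposed a criterion for a bivariate matrix to be equivalent to its Smith form, and later found a counterexample (Frost and Storey 1981). Lu et al. (2025) prove the criterion when the determinant has degree at most one in one variable, and give counterexamples in all higher degrees. Further positive cases appear in arXiv:2612.07391 (2026). These results concern the existence of an obstruction, whereas we measure its size. The obstruction is algebraic: on a noncompact Riemann surface, local holomorphic similarity implies global holomorphic similarity (Guralnick 1988; see also Leiterer 2017).

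Polynomial matrices with a given smooth spectral curve are classified by line bundles on that curve (Beauville et al. 1989), and $(n-1)(ne-2)/2$ is its genus. In the smooth case our upper bound is the Riemann–Roch count familiar from separation of variables (Sklyanin 1995) and from apparent singularities of differential equations (Ohtsuki 1982). We extend it to all matrices, including derogatory ones.

Over $\mathbb C$, a lower bound for very general Frobenius problems can be obtained by avoiding countably many subvarieties of the Jacobian. Such an argument says nothing about integer matrices, and over $\overline{\mathbb F}_p$ its conclusion is false, by a theorem of Bogomolov and Tschinkel (2005); see also Poonen (2005). We instead use, in an elementary form, the specialization of divisors from curves to graphs (see Baker 2008).

## 3 Definitions and Notation

Throughout, $n\ge2$ and $d,e\ge1$. Let $\mathsf F$ be a field and $\mathsf K\supseteq\mathsf F$ an algebraically closed field. For $a\in\mathsf K$, let $\mathcal O_a\subset\mathsf K(y)$ be the ring of functions without a pole at $a$.

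**Definition 3.1.** Let $\mathbf A\in\mathsf F[y,x]^{n\times n}$ be nonsingular, with monic Smith form $\mathbf S$ over $\mathsf K(y)[x]$, and let $\mathbf T\in\mathsf F[y]^{n\times n}$.

- A **Smith transform** is a pair $\mathbf U,\mathbf V\in \mathrm{GL}_n(\mathsf K(y)[x])$ with $\mathbf{UAV}=\mathbf S$. It is **valid** at $a$ if $\mathbf U,\mathbf V\in\mathrm{GL}_n(\mathcal O_a[x])$.
- A **Frobenius transform** is a matrix $\mathbf Q\in\mathrm{GL}_n(\mathsf K(y))$ such that $\mathbf Q^{-1}\mathbf{TQ}$ is in Frobenius form. It is **valid** at $a$ if $\mathbf Q\in\mathrm{GL}_n(\mathcal O_a)$.

In either problem, $a$ is an **intrinsic singularity** if no transform is valid at $a$. Any other value at which a given transform is not valid is a **ramification point** of that transform. We write $\operatorname{ram}(\mathbf A)$ and $\operatorname{ram}(\mathbf T)$ for the least number of ramification points of a Smith transform and of a Frobenius transform, respectively.

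**Lemma 3.2.** *The intrinsic singularities and the numbers $\operatorname{ram}(\mathbf A)$, $\operatorname{ram}(\mathbf T)$ do not change when $\mathsf K$ is replaced by an algebraically closed extension $\mathsf K'$.*

*Proof.* A transform over $\mathsf K$ is valid at every point of $\mathsf K'\setminus\mathsf K$. Conversely, take a transform over $\mathsf K'$ that fails exactly at $a_1,\dots,a_k$. Write its matrices and their inverses over a power of $\prod(y-a_i)$. The $a_i$ and the coefficients of the numerators generate a finitely generated $\mathsf K$-algebra. By the Nullstellensatz this algebra has a $\mathsf K$-homomorphism to $\mathsf K$. We may require it to keep the $a_i$ distinct from each other and from any given $a\in\mathsf K\setminus\{a_1,\dots,a_k\}$. The image of the transform is a transform over $\mathsf K$, valid away from the images of the $a_i$. Both assertions follow. ∎

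In the Frobenius problem we always put $\mathbf A=x\mathbf I-\mathbf T$. The **spectral curve** is the affine curve $\det\mathbf A=0$, and $\operatorname{lc}(\mathbf A)\in\mathsf F[y]$ is the leading coefficient of $\det\mathbf A$ in $x$. A vector $\mathbf v$ **generates at** a point $P$ of the curve if $\mathbf v(P)$ and the columns of $\mathbf A(P)$ span $\mathsf K^n$.

**Lemma 3.3.**

*(a) Let $B$ be a localization of $\mathsf K[y]$ in which $\operatorname{lc}(\mathbf A)$ is a unit, and let $\mathbf v$ generate the $B[x]$-module $\operatorname{coker}\mathbf A$. If $\mathbf v$ is constant or $n\ge3$, there is a Smith transform in $\mathrm{GL}_n(B[x])$. If $\mathbf A=x\mathbf I-\mathbf T$, there is a Frobenius transform in $\mathrm{GL}_n(B)$, for any such $\mathbf v$ and any $n$.*

*(b) The zeros of $\operatorname{lc}(\mathbf A)$ are intrinsic. If $a$ is not such a zero and $\operatorname{rank}\mathbf A(a,\xi)\ge n-1$ for all $\xi$, then $a$ is not intrinsic, and $\mathbf S$ has at most one nonconstant entry.*

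*(c) If $\mathbf S$ has at most one nonconstant entry, then for every transform there is $\mathbf v\in\mathsf K[y,x]^n$ that generates at each point $(a,\xi)$ of the curve for which the transform is valid at $a$.*

*Proof.* (a) If $\mathbf v$ is constant, row operations reduce us to $\mathbf v=\mathbf e_n$. The first $n-1$ rows of $\mathbf A$ then define a surjection $B[x]^n\to B[x]^{n-1}$. Its kernel is projective of rank one over a factorial ring, hence free. So a unimodular column transformation turns these rows into $[\mathbf I\ \ 0]$, and row operations give $\operatorname{diag}(1,\dots,1,\det\mathbf A/\operatorname{lc}(\mathbf A))$.

For general $\mathbf v$, the cokernel is isomorphic to $B[x]/(\det\mathbf A)$, a Noetherian ring of dimension at most one. The images of the $\mathbf e_i$ form a unimodular row over this ring. For $n\ge3$, the stable range theorem (Bass 1964) says that elementary operations take this row to $(0,\dots,0,1)$. They lift to $B[x]$ and reduce us to the constant case.

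If $\mathbf A=x\mathbf I-\mathbf T$, the cokernel is $B^n$ with $x$ acting as $\mathbf T$. We take $\mathbf v\in B^n$ and $\mathbf Q=[\mathbf v,\mathbf{Tv},\dots,\mathbf T^{n-1}\mathbf v]$.

(b) The first claim follows from $\det\mathbf U\det\mathbf V=1/\operatorname{lc}(\mathbf A)$. For the second, a general constant vector generates at all the finitely many points above $a$. The cokernel over $\mathcal O_a[x]$ is a finite $\mathcal O_a$-module, so this vector generates it by Nakayama's lemma. Now apply (a).

(c) Take $\mathbf U^{-1}\mathbf e_n$ or $\mathbf Q\mathbf e_1$, and multiply by its least common denominator. ∎

## 4 Upper bounds

For Smith forms we start from the following known bound.

**Fact 4.1** (Corless et al. 2025, Facts 4.4 and 4.5 and Section 7). *A nonsingular $\mathbf A$ with $\deg_x\mathbf A\le d$ and $\deg_y\mathbf A\le e$ has a Smith transform that is valid away from the zeros of a nonzero $\Delta\in\mathsf K[y]$ of degree at most $n^2de$. Hence $\operatorname{ram}(\mathbf A)\le n^2de$.*

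For Frobenius forms we need an exact count. For $m\ge1$ put
$$g(m)=\sum_{j=1}^{m-1}(je-1)=\frac{(m-1)(me-2)}2 .$$
Then
$$g(m+m')=g(m)+g(m')+emm'-1, \tag{4.1}$$
so $g$ is nondecreasing and superadditive.

Say that $q=x^m+q_1(y)x^{m-1}+\dots+q_m(y)\in\mathsf K[y,x]$ has **weight** $e$ if $\deg q_j\le je$ for all $j$. Equivalently, its roots grow at most like $y^e$ at $y=\infty$. This property passes to monic factors, and it holds for $\det(x\mathbf I-\mathbf T)$ when $\deg\mathbf T\le e$. The resultant in $x$ of two such polynomials, of degrees $m$ and $m'$, has degree at most $emm'$.

Such a $q$ defines a projective curve in the total space of $\mathcal O_{\mathbb P^1}(e)$, whose structure sheaf has direct image $\bigoplus_{j=0}^{m-1}\mathcal O(-je)$ on $\mathbb P^1$. This curve is therefore connected and has arithmetic genus $g(m)$.

**Lemma 4.2.** *Let $B$ be $\mathsf K[y]$ with one nonzero polynomial inverted. Let $C\subset\operatorname{Spec}B[x]$ be the curve defined by a square-free polynomial of weight $e$ and degree $k\ge1$ in $x$. If a matrix $\mathbf G$ over $B[x]$ is nonzero at every point of $C$, then there is a vector $\mathbf v$ over $B[x]$ such that $\mathbf{Gv}$ vanishes at no more than $g(k)$ points of $C$.*

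*Proof.* We add one irreducible factor at a time. Write the polynomial as $zq$, with $z$ of degree $m\ge0$ and $q$ irreducible of degree $m'$. Let $\mathbf v$ be the vector already found for $z$, with $\mathbf v=0$ if $z=1$. Call the zeros of $\mathbf{Gv}$ on $z=0$ *old*. Let $\Gamma$ be the curve $q=0$, and put $\delta=\dim_{\mathsf K}B[x]/(z,q)\le emm'$. By (4.1) it suffices to find $\mathbf v'$ such that $\mathbf{Gv}'$ has at most $g(m')+\max(\delta-1,0)$ zeros on $C$ that are not old.

Suppose first that $\mathbf G$ has generic rank at least two on $\Gamma$. Try $\mathbf v'=\mathbf v+z\mathbf w$ with $\mathbf w$ constant. At a point $P\in\Gamma$ with $z(P)\ne0$, the vanishing of $\mathbf{Gv}'$ imposes $\operatorname{rank}\mathbf G(P)$ independent conditions on $\mathbf w$. This rank is always at least one, and it is at least two for all but finitely many $P$. So a general $\mathbf w$ creates no new zero.

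Otherwise $\mathbf G$ has rank one everywhere on $\Gamma$. Its image over $B[x]/(q)$ is an invertible module $\mathcal L$, and is a direct summand of the ambient free module. Complete $\Gamma$ by adding smooth points. The completed curve is a partial normalization of the projective curve described above, so its arithmetic genus is at most $g(m')$. For each $j\ge0$ we can extend $\mathcal L$ to a line bundle of degree $g(m')+j$ on it. By Riemann–Roch, $\mathcal L$ then contains a $\mathsf K$-subspace $W_j$ of dimension $j+1$ whose nonzero members have at most $g(m')+j$ zeros. Let $\tau_0\in\mathcal L$ be the restriction of $\mathbf{Gv}$.

If $\tau_0\in z\mathcal L$, all points with $z=q=0$ are old. Choose $\mathbf w$ so that $\mathbf{Gw}$ restricts to a nonzero member of $W_0$. Then $\mathbf v'=q\mathbf v+z\mathbf w$ gives at most $g(m')$ new zeros.

If $\tau_0\notin z\mathcal L$, then $\mathcal L/(z\mathcal L+\mathsf K\tau_0)$ has dimension $\delta-1$. Hence some nonzero $\tau\in W_{\delta-1}$ equals $c\tau_0+z\mathbf{Gw}$ with $c\in\mathsf K$. Put $\mathbf v'=c\mathbf v+z\mathbf w$ if $c\ne0$, and $\mathbf v'=q\mathbf v+z\mathbf w$ if $c=0$. In both cases $\mathbf{Gv}'$ restricts to $\tau$ on $\Gamma$, and its zeros on $C\setminus\Gamma$ are old. ∎

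**Theorem 4.3.** *Over any field, every $\mathbf T\in\mathsf F[y]^{n\times n}$ of degree at most $e$ satisfies $\operatorname{ram}(\mathbf T)\le(n-1)(ne-2)/2$.*

*Proof.* Let $s_1\mid\dots\mid s_r$ be the nonconstant invariant factors of $\mathbf T$. They have weight $e$. Obtain $B$ from $\mathsf K[y]$ by inverting $y-a$ for each intrinsic singularity $a$. At every remaining $a$ some transform is valid, so the invariant factors of $\mathbf T(a)$ are the $s_i(a,x)$.

Put $s=s_r$ and $m=\deg_xs$. Since $s(\mathbf T)=0$, the matrix $\mathbf G=s\cdot(x\mathbf I-\mathbf T)^{-1}$ has entries in $B[x]$. At a zero $(a,\xi)$ of $s$ we have
$$\mathbf G(a,\xi)=h(\mathbf T(a)),\qquad h(x)=s(a,x)/(x-\xi). \tag{4.2}$$
This is nonzero, because $s(a,x)$ is the minimal polynomial of $\mathbf T(a)$.

Apply Lemma 4.2 to the product of the distinct irreducible factors of $s$. Reducing the resulting vector modulo the columns of $x\mathbf I-\mathbf T$ does not change $\mathbf{Gv}$ modulo $s$, so we may take $\mathbf v\in B^n$. Enlarge $B$ by inverting $y-a$ for each of the at most $g(m)$ values $a$ lying below zeros of $\mathbf{Gv}$ on the curve. By (4.2), at each remaining $a$ the vector $\mathbf v(a)$ has minimal polynomial $s(a,x)$. Thus $\mathbf v,\dots,\mathbf T^{m-1}\mathbf v$ are part of a basis of $B^n$.

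Choose a linear form $\varphi$ with $\varphi(\mathbf T^j\mathbf v)=0$ for $j<m-1$ and $\varphi(\mathbf T^{m-1}\mathbf v)=1$. The map $\mathbf w\mapsto(\varphi(\mathbf T^j\mathbf w))_{0\le j<m}$ restricts to an isomorphism from $B[\mathbf T]\mathbf v$ onto $B^m$. Its kernel is therefore a free complement, and it is $\mathbf T$-invariant because $s(\mathbf T)=0$.

On this complement the invariant factors are $s_1,\dots,s_{r-1}$, both generically and after specialization at each remaining $a$. These were the only properties used, so we may repeat the argument. We obtain a Frobenius transform with at most $\sum_i g(\deg_xs_i)\le g(n)$ ramification points. ∎

For most matrices Fact 4.1 can also be improved.

**Lemma 4.4.** *Let $\deg_x\mathbf A\le d$ and $\deg_y\mathbf A\le e$. If $\det\mathbf A$, as a form of bidegree $(nd,ne)$, defines a smooth curve in $\mathbb P^1\times\mathbb P^1$, then $\operatorname{ram}(\mathbf A)\le(n-1)(nde-1)$.*

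*Proof.* The curve is irreducible of genus $(nd-1)(ne-1)$, and smoothness forces $\mathbf A$ to have rank $n-1$ on it. So the cokernel $\mathcal L$ of $\mathbf A:\mathcal O(-d,-e)^n\to\mathcal O^n$ is a line bundle on the curve. Its Euler characteristic is $n-n(d-1)(e-1)$, and hence its degree is $n(n-1)de$.

The constant vectors inject into $H^0(\mathcal L)$. Some nonzero constant vector therefore vanishes to order at least $n-1$ at a chosen point with $y=\infty$. It has at most $n(n-1)de-(n-1)$ affine zeros. Remove their $y$-coordinates and the zeros of $\operatorname{lc}(\mathbf A)$, and apply Lemma 3.3(a) and (b). ∎

**Remark 4.5.** The hypothesis of Lemma 4.4 holds on a dense Zariski-open set of matrices. At a given point, the value and first derivatives of $\mathbf A$ are arbitrary. A singularity there requires either corank at least two (codimension four) or corank one and two further conditions (codimension three), while the point moves only in a surface.

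Similarly, the projective spectral curve of a general $\mathbf T$ of degree $e$ is smooth, and so irreducible. Here a multiple eigenvalue at the given point has codimension two, and in corank one the vanishing of the $y$-derivative is a third condition.

## 5 Unavoidable ramification

We now construct matrices that are diagonal modulo a prime. Their spectral curves reduce to $n$ curves crossing one another, and we show that every transform fails near almost every crossing. The example in Section 7.1 shows the idea in its simplest form.

We treat the two problems together, using a space of polynomials $\mathcal W$ and integers $\nu,\kappa$ as follows.

| Problem | $\mathcal W$ | Diagonal entries | $\nu$ | $\kappa$ |
|---|---|---|---|---|
| Frobenius | polynomials in $y$ of degree $\le e$ | $f_i\in x+\mathcal W$ | $e$ | $e$ |
| Smith | $\deg_x\le d,\ \deg_y\le e$ | $f_i\in\mathcal W$, $\deg_xf_i=d$ | $2de$ | $(d+1)(e+1)-2$ |

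**Lemma 5.1.** *Over any algebraically closed field there are irreducible $f_1,\dots,f_n$ as in the table with the following properties.*

1. *For $i<j$, the curves $f_i=0$ and $f_j=0$ meet transversally in a set $\mathcal N_{ij}$ of exactly $\nu$ affine points, called nodes.*
2. *All $\nu\binom n2$ nodes have distinct $y$-coordinates, and none of these is a zero of the leading coefficient in $x$ of any $f_l$.*
3. *Evaluation of $\mathcal W$ on $\mathcal N_{ij}$ has rank $\kappa$.*

*Proof.* In the Frobenius case choose the $f_j$ successively, so that each $f_j-f_i$ is square-free of degree $e$ and is nonzero at the earlier nodes. Property 3 is Lagrange interpolation.

In the Smith case let $C_0\subset\mathbb P^1\times\mathbb P^1$ be the line $x=\infty$, and choose general curves $C_1,\dots,C_n$ of bidegree $(d,e)$ successively. This linear system is very ample, so $C_j$ is smooth, irreducible and transversal to the earlier curves. It avoids the finitely many points of those curves that lie above $y=\infty$ or share a $y$-coordinate with an earlier intersection. It also contains no two distinct points of the earlier curves with equal $y$-coordinate, since such pairs move in dimension at most one and each imposes two conditions. This gives 1 and 2.

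On $C_i$, a member of $\mathcal W$ that vanishes on $\mathcal N_{ij}$ is a constant multiple of $f_j$. So the kernel of evaluation is spanned by $f_i$ and $f_j$, which gives 3. ∎

**Labels.** In each $\mathcal N_{ij}$ choose $\kappa$ nodes on which evaluation is surjective. Let $\lambda_{ijk}\in\mathcal W$ equal $1$ at the $k$th chosen node and $0$ at the other chosen nodes. Since $1\in\mathcal W$, property 3 gives $\sum_k\lambda_{ijk}=1$ on all of $\mathcal N_{ij}$. The **label** of $P\in\mathcal N_{ij}$ is $(i,j,k)$, where $k$ is least with $\lambda_{ijk}(P)\ne0$. The chosen nodes have distinct labels, so
$$\text{each label is carried by at most }\nu-\kappa+1\text{ nodes.} \tag{5.1}$$

**The prime.** Let $\mathsf F_0$ be $\mathbb Q$ or $\mathbb F_p(t)$.

If $\mathsf F_0=\mathbb Q$, make the choices above over $\overline{\mathbb Q}$. All the data lie in a number field. Take a large prime $\pi$ that splits completely in this field, and embed the data in $O_0=\mathbb Z_\pi$.

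If $\mathsf F_0=\mathbb F_p(t)$, make the choices over $\overline{\mathbb F}_p$. The data lie in some $\mathbb F_q$. Take an irreducible $\pi\in\mathbb F_p[t]$ with residue field $\mathbb F_q$, and let $O_0=\mathbb F_q[[\pi]]$ be the completion.

In both cases $\mathsf F_0\cap O_0$ is dense in $O_0$. Moreover, the $f_i$ remain absolutely irreducible modulo $\pi$, properties 1 and 2 hold modulo $\pi$, and every nonzero value $\lambda_{ijk}(P)$ is a unit. (For $\mathbb Q$ these requirements exclude only finitely many primes.) Let $\mathsf K$ be an algebraic closure of the fraction field of $O_0$, with valuation normalized by $\operatorname{val}\pi=1$.

**The matrix.** Number the triples $(i,j,k)$ by $h=0,\dots,H-1$, with $h$ increasing in $k$ for fixed $i,j$. Put
$$M=2^H,\qquad L=(H+1)M,\qquad \beta_h=L+2^h,\qquad \gamma_h=2L+(h+1)M-2^h .$$
Both sequences increase with $h$, and
$$L<\beta_h<2L<\gamma_h<3L,\qquad \beta_h\equiv2^h,\quad \beta_h+\gamma_h\equiv0\pmod M. \tag{5.2}$$
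Let $\mathbf A_0$ have diagonal $f_1,\dots,f_n$. For $i<j$, let its $(i,j)$ and $(j,i)$ entries be
$$b_{ij}=\sum_k\pi^{\beta_{h(i,j,k)}}\lambda_{ijk},\qquad c_{ij}=\sum_k\pi^{\gamma_{h(i,j,k)}}\lambda_{ijk}.$$
At a node $P\in\mathcal N_{ij}$ with label $h$, these entries have valuations $\beta_h$ and $\gamma_h$. Call $\mathbf A$ **admissible** if $\mathbf A-\mathbf A_0$ has entries in $\mathcal W$ with coefficients in $\pi^{3L}O_0$.

Below, $O$ is the valuation ring of a finite extension of the fraction field of $O_0$, and $\varpi$ is its uniformizer.

**Lemma 5.2.** *Let $\mathbf A$ be admissible, and let $P=(y_P,x_P)\in\mathcal N_{ij}$ have label $h$. Over $O[[y-y_P,x-x_P]]$, the matrix $\mathbf A$ is equivalent to*
$$\mathbf I_{n-2}\oplus\begin{bmatrix}u&b\\c&w\end{bmatrix},$$
*where $u\equiv f_i$ and $w\equiv f_j$ modulo $\pi$, and $b,c\in O$ are constants of valuations $\beta_h,\gamma_h$. The power series ring equals $O[[u,w]]$.*

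*Proof.* The diagonal entries with indices outside $\{i,j\}$ are units, and all off-diagonal entries are divisible by $\pi^L$. So we can eliminate those indices. Write $u,b,c,w$ for the entries of the Schur complement. Then
$$u\equiv f_i,\quad w\equiv f_j,\quad b\equiv b_{ij}\pmod{\pi^{2L}},\qquad c\equiv c_{ij}\pmod{\pi^{3L}}.$$
For the last congruence, expand the inverse of the eliminated block as a geometric series. Each correction term is a unit times the product of the off-diagonal entries along a path from $j$ to $i$ of length at least two. Since $j>i$, one of these entries lies below the diagonal and is divisible by $\pi^{2L}$.

By transversality modulo $\pi$, the pair $u,w$ is a system of coordinates, and its common zero $P'$ is congruent to $P$ modulo $\pi^{2L}$. Suppose $b$ is constant modulo $\pi^r$; initially $r=L$. Write $b=b(P')+\alpha u+\alpha'w$ with $\pi^r\mid\alpha,\alpha'$. One column operation and one row operation give
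$$\begin{bmatrix}u-\alpha'c&b(P')+\alpha\alpha'c\\c&w-\alpha c\end{bmatrix}.$$
The upper right entry is now constant modulo $\pi^{2r+2L}$, so repetition converges. In the limit $b$ is a constant congruent to $b_{ij}(P)$ modulo $\pi^{2L}$. The entry $c$ is unchanged, and $u,w$ are unchanged modulo $\pi^{2L}$.

Now apply the transposed procedure to $c$, starting from $r=2L$. It leaves $b$ alone. Since $\pi^{2L}\mid c$, and the common zero of $u,w$ stays congruent to $P$ modulo $\pi^{2L}$, it makes $c$ a constant congruent to $c_{ij}(P)$ modulo $\pi^{3L}$. The valuations follow from (5.2). ∎

**Lemma 5.3.** *For admissible $\mathbf A$, every transform has at least*
$$\nu\binom n2-(n-1)(\nu-\kappa+1)$$
*ramification points. In the Frobenius case there are no intrinsic singularities.*

*Proof.* For a node $P$ let $D_P=\{a\in\mathsf K:\operatorname{val}(a-y_P)>0\}$. These discs are disjoint.

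*Step 1: the discs contain no intrinsic singularity.* Let $a\in D_P$. Then $\operatorname{lc}(\mathbf A)(a)$ is a unit, so every root $\xi$ of $\det\mathbf A(a,x)$ is integral. If $(a,\xi)$ has the same reduction as $P$, then $\operatorname{rank}\mathbf A(a,\xi)\ge n-1$ by Lemma 5.2, because $b\ne0$. Otherwise only one $f_l$ vanishes at its reduction, and the same rank bound holds. Lemma 3.3(b) applies.

In the Frobenius case, consider also $a$ outside all the discs. The reduction of $\mathbf T(a)$, or of $a^{-e}\mathbf T(a)$ if $\operatorname{val}a<0$, is diagonal with distinct entries. So such an $a$ is not intrinsic either.

*Step 2: a number attached to each component.* Fix a transform and take $\mathbf v$ from Lemma 3.3(c). After choosing $O$ large enough and scaling, we have $\mathbf v\in O[y,x]^n$. Let $R_i$ be the localization of $O[y,x]/(\det\mathbf A)$ at the prime $(\varpi,f_i)$. Since $\det\mathbf A\equiv\prod_l f_l$ modulo $\varpi$, this is a discrete valuation ring with uniformizer $\varpi$. The $i$th principal minor of $\mathbf A$ of order $n-1$ is a unit in $R_i$, so $\operatorname{coker}\mathbf A$ is free of rank one over $R_i$. Let $\omega_i\in\mathbb Q\cup\{\infty\}$ be the valuation of the class of $\mathbf v$, again with $\operatorname{val}\pi=1$.

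*Step 3: a congruence at each free node.* Call $P$ **free** if the transform is valid throughout $D_P$. We claim that for a free node $P\in\mathcal N_{ij}$ with label $h$, the numbers $\omega_i,\omega_j$ are finite and
$$\omega_i-\omega_j\in 2^h+M\mathbb Z. \tag{5.3}$$

Use the form in Lemma 5.2, and put $\ell=\beta_h+\gamma_h$. The points of the spectral curve with the same reduction as $P$ form the annulus
$$uw=bc,\qquad 0<\operatorname{val}u<\ell .$$
Apply the row transformation of that lemma to $\mathbf v$, and let $v_1,v_2$ be the last two coordinates of the result. On the annulus, the nonzero row $(w,-b)$ annihilates both columns of the $2\times2$ block. Since $\mathbf v$ generates at every point there, the function
$$\Phi=wv_1-bv_2\in O[[u,w]]/(uw-bc)$$
has no zero on the annulus.

Substitute $w=bc/u$ to write $\Phi=\sum_{m\in\mathbb Z}\phi_mu^m$, and set
$$N(r)=\min_m\,(\operatorname{val}\phi_m+mr),\qquad 0\le r\le\ell .$$
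This function is piecewise linear with integer slopes. By the theory of Newton polygons, a change of slope at an interior point $r$ would give a zero of $\Phi$ with $\operatorname{val}u=r$. So $N$ is linear, and $N(\ell)-N(0)\in\ell\mathbb Z$.

The number $N(\ell)$ is the valuation of $\Phi$ at the prime $(\varpi,u)$, which lies over $(\varpi,f_i)$. There $w$ is a unit, so $(w,-b)$ identifies the cokernel with the local ring. Thus $N(\ell)=\omega_i$.

Likewise $N(0)$ is the valuation of $\Phi$ at $(\varpi,w)$, which lies over $(\varpi,f_j)$. There $u$ is a unit and $(w,-b)=b\,(c/u,-1)$, where $(c/u,-1)$ identifies the cokernel with the local ring. Thus $N(0)=\beta_h+\omega_j$.

Hence $\omega_i-\omega_j\in\beta_h+\ell\mathbb Z$, and (5.2) gives (5.3).

*Step 4: counting.* Form a multigraph on $\{1,\dots,n\}$ with one edge $ij$ for each label $(i,j,k)$ carried by a free node. Suppose it has a cycle, possibly of length two. Summing (5.3) around the cycle shows that a nonempty signed sum of distinct powers $2^h$ is divisible by $M$. But such a sum is nonzero and has absolute value less than $2^H=M$.

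So the multigraph is a forest and has at most $n-1$ edges. By (5.1), at most $(n-1)(\nu-\kappa+1)$ nodes are free. The disc of every other node contains a point where the transform is not valid, and by Step 1 this is a ramification point. ∎

We say that a property holds for a *positive proportion* of integer matrices with given degree bounds if, among those with coefficients in $[-X,X]$, the proportion having the property stays bounded away from zero as $X\to\infty$. A matrix is *very general* if all the coefficients allowed by its degree bounds are algebraically independent over the prime field.

**Theorem 5.4.** *Let $\mathsf F$ be a field that is not algebraic over a finite field.*

*(a) There is $\mathbf T\in\mathsf F[y]^{n\times n}$ of degree at most $e$, with no intrinsic singularity, such that*
$$\operatorname{ram}(\mathbf T)=\frac{(n-1)(ne-2)}2 .$$

*(b) There is a nonsingular $\mathbf A\in\mathsf F[y,x]^{n\times n}$, with $\deg_x\mathbf A\le d$ and $\deg_y\mathbf A\le e$, such that*
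$$\operatorname{ram}(\mathbf A)\ge(n-1)\bigl(nde-1-(d-1)(e-1)\bigr)\ge(n-1)^2de .$$

*Both conclusions hold for a positive proportion of integer matrices, and for all very general matrices in any characteristic.*

*Proof.* For admissible matrices, substitute the values of $\nu$ and $\kappa$ in Lemma 5.3. We have $\nu-\kappa+1=1$ in the Frobenius case and $\nu-\kappa+1=(d-1)(e-1)+1\le de$ in the Smith case. Theorem 4.3 gives equality in (a).

The field $\mathsf F$ contains a copy of $\mathsf F_0$, and by density there are admissible matrices over $\mathsf F_0$. Lemma 3.2 transfers the conclusions to $\mathsf F$.

For integer matrices, admissibility prescribes one residue class modulo $\pi^{3L}$ for each coefficient. This gives a positive proportion.

Finally, $O_0$ is uncountable, so some admissible matrix is very general. Any two very general matrices with the same degree bounds and characteristic correspond under an isomorphism of their coefficient fields. Lemma 3.2 applies again. ∎

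**Corollary 5.5.** *If $d=1$ or $e=1$, then $\operatorname{ram}(\mathbf A)=(n-1)(nde-1)$ for very general $\mathbf A$ and for a positive proportion of integer matrices.*

*Proof.* Combine Theorem 5.4(b), Lemma 4.4 and Remark 4.5. The integer points of a proper subvariety have density zero. ∎

**Remark 5.6.** For the matrices in Theorem 5.4(b), no choice of multipliers can bring the number of distinct roots of $\Delta$ in Fact 4.1 below $(n-1)^2de$. This bounds the number of values omitted by the generic regime. It is not a lower bound on the number of regimes in an arbitrary cover, since one further regime may contain many points.

## 6 Finite fields

The hypothesis on $\mathsf F$ in Theorem 5.4 supplied a nontrivial valuation. When there is none, the following result changes the answer for most matrices.

**Fact 6.1** (Bogomolov and Tschinkel 2005, Theorem 1.1, applied to the Jacobian). *Let $C$ be a smooth irreducible projective curve of genus at least two over $\overline{\mathbb F}_p$, and fix $P_0\in C$. Every divisor of degree zero on $C$ is linearly equivalent to $m(P-P_0)$ for some $P\in C$ and some integer $m$.*

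The same statement is immediate in genus zero and one.

**Theorem 6.2.** *Let $\mathsf F$ be algebraic over a finite field. Suppose $\det\mathbf A$ is absolutely irreducible and the affine spectral curve is smooth. If $\mathbf A=x\mathbf I-\mathbf T$, then $\operatorname{ram}(\mathbf T)\le1$. For any such $\mathbf A$ with $n\ge3$, we have $\operatorname{ram}(\mathbf A)\le1$.*

*Proof.* Take $\mathsf K=\overline{\mathbb F}_p$. By smoothness, $\mathbf A$ has rank $n-1$ on the curve, so $\operatorname{coker}\mathbf A$ is a line bundle on it. Extend this bundle to the smooth projective completion, and twist at a point $P_0$ at infinity to make its degree zero. By Fact 6.1 it is trivial away from $P_0$ and one further point $P$.

Obtain $B$ from $\mathsf K[y]$ by inverting $\operatorname{lc}(\mathbf A)$, and also $y-y_P$ if $P$ is affine. Then $\operatorname{coker}\mathbf A$ is cyclic over $B[x]$. Apply Lemma 3.3(a), recalling that the zeros of $\operatorname{lc}(\mathbf A)$ are intrinsic. ∎

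**Corollary 6.3.** *A positive proportion of the matrices $\mathbf T\in\mathbb Z[y]^{n\times n}$ of degree at most $e$ satisfy*
$$\operatorname{ram}(\mathbf T)=\frac{(n-1)(ne-2)}2,\qquad \operatorname{ram}(\mathbf T\bmod p)\le1\ \text{ for all sufficiently large primes }p.$$

*Proof.* By Remark 4.5, all but a density zero set of the integer matrices in Theorem 5.4(a) have a smooth, absolutely irreducible spectral curve. Both properties persist modulo all but finitely many primes. ∎

## 7 Examples

### 7.1 An extremal matrix of order two

Let $p\ge e$ be prime, let $f=y(y-1)\cdots(y-e+1)$, and let $b\in\mathbb Q[y]$ have degree less than $e$ and satisfy $b(i)=p^i$ for $0\le i<e$. The matrix
$$\mathbf T=\begin{bmatrix}f&b\\0&0\end{bmatrix}$$
is never scalar, so it has no intrinsic singularity. A polynomial vector $(v_1,v_2)^T$ fails to be cyclic exactly at the zeros of $v_2(fv_1+bv_2)$. If it is cyclic at $y=i$, then $r=(fv_1+bv_2)/v_2$ takes the value $p^i$ there.

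Extend the $p$-adic valuation to the field of definition of these zeros. Suppose the residue discs of two of the integers, $i\ne j$, contain none of them. Each linear factor of the numerator and denominator of $r$ then has the same valuation at $i$ as at $j$. So $\operatorname{val}r(i)=\operatorname{val}r(j)$, which is false. Hence at least $e-1=g(2)$ of the $e$ discs contain a ramification point.

### 7.2 The Kac–Murdock–Szegő matrices

The tridiagonal matrices $\mathrm{KMS}_n$ considered by Corless et al. (2025) have degree at most two in a parameter $\rho$, with $-\rho$ on both off-diagonals. Theorem 4.3 allows up to $(n-1)^2$ ramification points. However, $\mathbf e_1$ is cyclic whenever $\rho\ne0$, and at $\rho=0$ the matrix is the identity. So there is one intrinsic singularity and no ramification is needed.

## 8 Conclusions

Over fields that are not algebraic over a finite field, we have determined the worst case number of ramification points exactly for the Frobenius form, and up to a factor $(1-1/n)^2$ for the Smith form of a nonsingular matrix. For a positive proportion of integer matrices, these spurious exceptional values can be moved, but their number cannot be brought below our bounds by any algorithm.

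We have not determined the exact value for a very general Smith problem when $d,e\ge2$. The bounds of Lemma 4.4 and Theorem 5.4 differ there by $(n-1)(d-1)(e-1)$. We also do not know whether the positive proportion can be raised to density one, or what the worst case is over finite fields when the spectral curve is singular.

## References

Baker M (2008) Specialization of linear systems from curves to graphs. *Algebra Number Theory* 2:613–653.

Bass H (1964) K-theory and stable algebra. *Publ Math IHÉS* 22:5–60.

Beauville A, Narasimhan MS, Ramanan S (1989) Spectral curves and the generalised theta divisor. *J Reine Angew Math* 398:169–179.

Bogomolov F, Tschinkel Y (2005) Curves in abelian varieties over finite fields. *Int Math Res Not* 2005(4).

Corless RM, Giesbrecht M, Rafiee Sevyeri L, Saunders BD (2025) On parametric linear system solving. arXiv:2508.21629.

Frost MG, Storey C (1978) Equivalence of a matrix over R[s,z] with its Smith form. *Int J Control* 28:665–671.

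Frost MG, Storey C (1981) Equivalence of matrices over R[s,z]: a counter-example. *Int J Control* 34:1225–1226.

Giesbrecht M, Kim MS (2013) Computing the Hermite form of a matrix of Ore polynomials. *J Algebra* 376:341–362.

Guralnick RM (1988) Similarity of holomorphic matrices. *Linear Algebra Appl* 99:85–96.

Kaltofen E, Krishnamoorthy MS, Saunders BD (1987) Fast parallel computation of Hermite and Smith forms of polynomial matrices. *SIAM J Algebraic Discrete Methods* 8:683–690.

Leiterer J (2017) On the similarity of holomorphic matrices. arXiv:1703.09530.

Lu D, Wang D, Xiao F, Zheng X (2025) Smith normal forms of bivariate polynomial matrices. arXiv:2507.20889.

Ohtsuki M (1982) On the number of apparent singularities of a linear differential equation. *Tokyo J Math* 5:23–29.

Poonen B (2005) Multiples of subvarieties in algebraic groups over finite fields. *Int Math Res Not* 2005(24).

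Sklyanin EK (1995) Separation of variables: new trends. *Prog Theor Phys Suppl* 118:35–60.

*Smith equivalence of bivariate polynomial matrices via fiber products* (2026). arXiv:2612.07391.
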